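# Local and Global Constants for Weak Sharp Minima in Multicriteria Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** In scalar linear programming, the best weak sharpness constant can be read off near the solution set. We determine how far this fails for the gap function of a multicriteria linear program, with distances measured in the $l_\infty$ norm. Suppose that the local constant times the $l_1$ diameter of the set of criteria is at most $\kappa$. The worst ratio of the global constant to the local one is exactly $\exp(\kappa)$ for two criteria. Its logarithm has order $\kappa^{m/2}$ for any fixed number $m\ge2$ of criteria and $\kappa\ge1$. If $m$ is unrestricted, the worst ratio is $1/(1-\kappa)$ for $\kappa<1$ and infinite otherwise. We also compare the natural residual function with the gap function. Their largest ratio equals its local counterpart when $m\le2$. For fixed $m\ge3$ and a large bound $\kappa$ on the local ratio, the worst loss is $\exp(\Theta(\kappa^{(m-1)/2}))$.

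**Key words.** multicriteria linear programming, weak sharp minima, local error bound, gap function, natural residual function

**AMS subject classifications.** 90C29, 90C31, 90C05

## 1. Introduction.

Let $C$ be a matrix with rows $c_1^T,\dots,c_m^T$, and let $X\subset\mathbb R^n$ be a polyhedral convex set, possibly unbounded. We study the multicriteria linear program

$$
(\mathcal P)\qquad \min\ Cx\quad\text{s.t.}\quad x\in X .
$$

A point $z\in X$ is weakly efficient if no $x\in X$ satisfies $c_i^Tx<c_i^Tz$ for all $i$. We write $E_w$ for the set of these points and always assume that $\emptyset\ne E_w\ne X$. The gap function [9] and the natural residual function [6] are

$$
g(y)=\max_{x\in X}\min_i c_i^T(y-x),\qquad r(y)=\operatorname{dist}(Cy\mid CE_w).
$$

Both are nonnegative on $X$ and vanish there exactly on $E_w$. For $z\in E_w$, put

$$
\gamma=\sup_{y\in X\setminus E_w}\frac{\operatorname{dist}(y\mid E_w)}{g(y)},\qquad
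\gamma(z)=\limsup_{X\setminus E_w\ni y\to z}\frac{\operatorname{dist}(y\mid E_w)}{g(y)},\qquad
\gamma_0=\sup_{z\in E_w}\gamma(z).
$$

We call $\gamma$ the global constant and $\gamma_0$ the local constant. The constants $\sigma$ and $\sigma_0$ are defined in the same way from the quotient $r/g$.

Deng and Yang [6] proved that $E_w$ is a set of weak sharp minima for both $r$ and $g$. They also showed that $g$ is concave, and they left open how $r$ and $g$ are related. Later work treats piecewise linear criteria [16], general ordering cones [15], and uniform versions of weak sharpness [13]. Closest to our subject are the papers of Han [10, 11]. They characterize global error bounds, relate the existence of local and global bounds under compactness, and compute the best local constant at a solution where the derivatives in all nonzero feasible directions are positive.

We ask whether the *size* of $\gamma$ is determined near $E_w$. For $m=1$ one has $\gamma=\gamma_0$, as in all of scalar convex optimization [3, 4]. This identity is what allows the constant to be computed from tangent cones. For $m\ge2$, the number $\gamma_0$ is still given by finitely many tangent cones (Proposition 2.2). But $g$ is concave and $E_w$ need not be convex, so the scalar argument breaks down.

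Let $D=\max_{i,j}\|c_i-c_j\|_1$. The product $\gamma_0D$ does not change when $C$ is multiplied by a positive number. For $\kappa>0$, let $\Gamma_m(\kappa)$ be the supremum of $\gamma/\gamma_0$ over all problems with $m$ criteria, in any number of variables, for which $\gamma_0D\le\kappa$. We prove that

$$
\Gamma_2(\kappa)=\exp(\kappa),\qquad
\log\Gamma_m(\kappa)\asymp\kappa^{m/2}\quad(m\ge2,\ \kappa\ge1),\qquad
\sup_m\Gamma_m(\kappa)=\begin{cases}(1-\kappa)^{-1},&\kappa<1,\\ \infty,&\kappa\ge1.\end{cases}
$$

Thus the loss can be bounded independently of the numbers of variables and constraints, but it grows faster than exponentially as soon as there are three criteria.

We then compare the two residuals. The inequalities $g\le r\le\sigma g$ with $\sigma<\infty$ follow quickly from [6], and the issue is again the size of the constant. We show that $\sigma=\sigma_0$ for $m\le2$. For fixed $m\ge3$ and large $\kappa$, the worst value of $\log(\sigma/\sigma_0)$ subject to $\sigma_0\le\kappa$ has order $\kappa^{(m-1)/2}$. We know of no published results that determine these worst-case ratios.

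Throughout, $\|\cdot\|$ is the $l_\infty$ norm, as in [6], and $\|\cdot\|_*$ is its dual, the $l_1$ norm. The corresponding distances are $\operatorname{dist}$ and $\operatorname{dist}_*$. We write $\operatorname{co}$ for the convex hull, $T_X(z)$ for the tangent cone, and $\mathbf 1$ for a vector of ones. The symbol $\asymp$ means equality up to positive factors depending only on $m$. Finally,

$$
K=\operatorname{co}\{c_1,\dots,c_m\},\qquad K(z)=\{p\in K\mid p^T(x-z)\ge0\ \ \forall x\in X\}.
$$

## 2. Local and global constants.

We first collect the known facts that we need. A point $z\in X$ belongs to $E_w$ if and only if $K(z)\neq\emptyset$, and $E_w$ is a finite union of polyhedra; see [1] and [6, Thm. 2.1]. In particular, $E_w$ and $CE_w$ are closed. Hoffman's lemma [12] states that the distance from a point to a nonempty set $\{x\mid Ax\le b\}$ is at most the largest constraint violation at that point times a constant depending only on $A$.

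**THEOREM 2.1** (see [6, Prop. 2.3 and Thm. 2.5]). *The function $g$ is finite and concave, and $\gamma<\infty$.*

By concavity, $g$ is positive on the open segment joining a point of $E_w$ to a point of $X\setminus E_w$. So $\gamma(z)$ is defined for every $z\in E_w$. Part (a) of the next proposition is contained in the proof of [6, Prop. 2.3]; see also [10].

**PROPOSITION 2.2.** *Let $y\in X$.*

(a) *We have $g(y)\le p^T(y-z)$ for all $z\in E_w$ and $p\in K(z)$. The maximum defining $g(y)$ is attained at some $z_0\in E_w$, and some $p_0\in K(z_0)$ is a convex combination of those $c_i$ for which $c_i^T(y-z_0)=g(y)$. In particular, $g(y)=p_0^T(y-z_0)$.*

(b) *We have $g(y)\le r(y)\le\gamma\max_i\|c_i\|_*\,g(y)$. Hence $1\le\sigma_0\le\sigma<\infty$.*

(c) *For $z\in E_w$, the number $\gamma(z)$ is the global constant of the problem $\min Cu$ s.t. $u\in T_X(z)$.*

*Proof.* (a) For $x\in X$ we have $\min_ic_i^T(y-x)\le p^T(y-x)\le p^T(y-z)$. So the linear program defining $g(y)$ is bounded and has a solution $z_0$. Its optimality condition supplies $p_0$.

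(b) The first inequality follows from (a), since $p^T(y-z)\le\|Cy-Cz\|$ for $p\in K$. The second follows from $r(y)\le\max_i\|c_i\|_*\operatorname{dist}(y\mid E_w)$.

(c) Put $T=T_X(z)$, and let $E_T$ and $g_T$ be the solution set and gap function of the problem on $T$. The sets $X-z$ and $T$ agree near $0$. So do $E_w-z$ and $E_T$, because weak efficiency depends only on feasible directions.

Let $u\in T$ be small. Since $X-z\subset T$, we have $g(z+u)\le g_T(u)$. The system

$$
v\in T,\qquad Cv\le Cu-g_T(u)\mathbf 1
$$

is solvable, and $0\le g_T(u)\le\|Cu\|$. By Hoffman's lemma, it has a solution with $\|v\|=O(\|u\|)$. Then $z+v\in X$, which gives $g(z+u)=g_T(u)$. The claim follows because $g_T$ and $\operatorname{dist}(\cdot\mid E_T)$ are positively homogeneous. ∎

### 2.1. Upper bounds for the gap function.

The arguments of this subsection apply to any norm and its dual. The first lemma is the part of the scalar argument [3, 4] that survives.

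**LEMMA 2.3.** *Let $y\in X$, let $z$ be a point of $E_w$ nearest to $y$, and let $p\in K(z)$. Then*

$$
\|y-z\|\le\gamma(z)\,p^T(y-z).
$$

*In particular, $\gamma_0>0$.*

*Proof.* We may assume that $y\ne z$. For $0<t\le1$, the point $z+t(y-z)$ has distance $t\|y-z\|$ from $E_w$. By Proposition 2.2(a), its gap is at most $tp^T(y-z)$. Let $t\downarrow0$. ∎

The difficulty is that $p^T(y-z)$ can be much larger than $g(y)$. We show that a large discrepancy forces the existence of a long sequence in $K$, each term of which is far from the convex hull of its predecessors. Given vectors $p_0,\dots,p_N$, write

$$
d_j=\operatorname{dist}_*\bigl(p_j\mid\operatorname{co}\{p_0,\dots,p_{j-1}\}\bigr),\qquad 1\le j\le N. \tag{1}
$$

**PROPOSITION 2.4.** *Let $y\in X\setminus E_w$ and $\rho>1$. There are $N\ge0$, points $z_0,\dots,z_N\in E_w$, and vectors $p_j\in K(z_j)$ such that*

$$
\operatorname{dist}(y\mid E_w)\le\rho\gamma_0\,g(y)\prod_{j=1}^N(1+\rho\gamma_0d_j) \tag{2}
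$$

*and*

$$
1+\rho\gamma_0d_j\ \ge\ \frac{\rho\gamma_0}{\gamma(z_j)}\ \ge\ \rho,\qquad 1\le j\le N. \tag{3}
$$

*For $j\ge1$, the vector $p_j$ may be selected from $K(z_j)$ by any prescribed rule.*

*Proof.* Take $z_0$ and $p_0$ from Proposition 2.2(a), and put $\chi_0=g(y)$ and $s_0=0$. For $0<s\le1$, define

$$
y(s)=z_0+s(y-z_0),\qquad \delta(s)=s^{-1}\operatorname{dist}(y(s)\mid E_w).
$$

The function $\delta$ is continuous. Since $g(y(s))\le p_0^T(y(s)-z_0)=s\chi_0$, we have

$$
\limsup_{s\downarrow0}\delta(s)\le\gamma_0\chi_0. \tag{4}
$$

Suppose that $s_{j-1}$ and $\chi_{j-1}>0$ have been found with $\delta(s_{j-1})\le\gamma_0\chi_{j-1}$, where for $j=1$ this means (4). If $\delta(1)\le\rho\gamma_0\chi_{j-1}$, stop and put $N=j-1$. Otherwise choose $s_j\in(s_{j-1},1)$ with $\delta(s_j)=\rho\gamma_0\chi_{j-1}$. Let $z_j$ be a point of $E_w$ nearest to $y(s_j)$, select $p_j\in K(z_j)$, and set

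$$
w_j=s_j^{-1}(y(s_j)-z_j),\qquad \chi_j=p_j^Tw_j.
$$

By Lemma 2.3,

$$
\rho\gamma_0\chi_{j-1}=\delta(s_j)=\|w_j\|\le\gamma(z_j)\chi_j\le\gamma_0\chi_j. \tag{5}
$$

So the construction can continue. Since $\chi_j\ge\rho\chi_{j-1}$, it stops after finitely many steps.

Let $i<j$. Because $z_i$ minimizes $p_i^Tx$ on $X$,

$$
p_i^Tw_j\le\frac{p_i^T(y(s_j)-z_i)}{s_j}=p_i^T(y-z_0)+\frac{p_i^T(z_0-z_i)}{s_j}\le\chi_i .
$$

For $i=0$ the last step is an equality. For $i\ge1$ it follows from $p_i^T(z_0-z_i)\ge0$ and $s_j>s_i$. Consequently, every $p\in\operatorname{co}\{p_0,\dots,p_{j-1}\}$ satisfies $p^Tw_j\le\chi_{j-1}$, and

$$
\chi_j-\chi_{j-1}\le(p_j-p)^Tw_j\le\|p_j-p\|_*\,\rho\gamma_0\chi_{j-1}.
$$

Thus $\chi_j/\chi_{j-1}\le1+\rho\gamma_0d_j$. Together with (5), this gives (3). Together with the stopping inequality $\delta(1)\le\rho\gamma_0\chi_N$, it gives (2). ∎

We bound such sequences by counting caps of a parallel body. This device comes from the work of Dudley [7] and of Bronshteyn and Ivanov [2] on polyhedral approximation.

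**LEMMA 2.5.** *For each $m\ge2$ there is a constant $B_m$, with $B_2=1$, that has the following property. If $Q$ is the convex hull of $m$ points, $\Delta$ is its diameter in $\|\cdot\|_*$, and $p_0,\dots,p_N\in Q$, then the numbers (1) satisfy*

$$
\sum_{j=1}^Nd_j^{m/2}\le B_m\Delta^{m/2}.
$$

*Proof.* Put $Q_j=\operatorname{co}\{p_0,\dots,p_j\}$. If $m=2$, then $d_j$ is the length of $Q_j$ minus that of $Q_{j-1}$, and the claim follows.

In general, let $k=\dim Q$. We may assume that $1\le k\le m-1$ and, by scaling, that $\sqrt k\,\Delta=1$. By John's theorem [14], the subspace parallel to $Q$ carries a Euclidean norm $|\cdot|$ with $\|\cdot\|_*\le|\cdot|\le\sqrt k\|\cdot\|_*$. Let $\mathbb B$ be its unit ball, and let $\nu_k$ be the volume of the $k$-dimensional Euclidean unit ball, with $\nu_0=1$.

The Euclidean distance $\varepsilon_j$ from $p_j$ to $Q_{j-1}$ lies in $[d_j,1]$. If $\varepsilon_j>0$, there is a unit vector $u$ with $\langle u,p-p_j\rangle\le-\varepsilon_j$ for all $p\in Q_{j-1}$. Hence

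$$
\{p_j+b\mid b\in\mathbb B,\ \langle u,b\rangle>1-\varepsilon_j\}\subset(Q_j+\mathbb B)\setminus(Q_{j-1}+\mathbb B).
$$

The closure of this cap contains a cone of height $\varepsilon_j$ and base radius $\sqrt{\varepsilon_j}$. The caps are disjoint and lie in $p_0+2\mathbb B$. Comparing volumes, we obtain

$$
\sum_jd_j^{m/2}\le\sum_j\varepsilon_j^{(k+1)/2}\le\frac{k2^k\nu_k}{\nu_{k-1}}=\frac{k2^k\nu_k}{\nu_{k-1}}\bigl(\sqrt k\,\Delta\bigr)^{m/2}.\qquad∎
$$

**THEOREM 2.6.** *Put $\kappa=\gamma_0D$.*

(a) *If $m=2$, then $\gamma\le\gamma_0\exp(\kappa)$.*

(b) *If $m\ge2$, then $\gamma\le2\gamma_0\exp\bigl(B_m(2\kappa)^{m/2}\bigr)$.*

(c) *If $\kappa<1$, then $\gamma\le\gamma_0/(1-\kappa)$, whatever the value of $m$.*

*Proof.* (a) By Lemma 2.5, $\sum_j d_j\le D$. So (2) gives $\gamma\le\rho\gamma_0\exp(\rho\kappa)$. Let $\rho\downarrow1$.

(b) Take $\rho=2$. By (3), $2\gamma_0d_j\ge1$, and therefore $\log(1+2\gamma_0d_j)\le(2\gamma_0d_j)^{m/2}$. Now apply (2) and Lemma 2.5.

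(c) Let $y,z,p$ be as in Lemma 2.3, and take $p_0$ from Proposition 2.2(a). Then $p_0^T(y-z)\le g(y)$, so

$$
\|y-z\|\le\gamma_0p_0^T(y-z)+\gamma_0(p-p_0)^T(y-z)\le\gamma_0g(y)+\kappa\|y-z\|.\qquad∎
$$

When $m=1$ we have $D=0$, and part (c) reduces to the scalar identity $\gamma=\gamma_0$.

### 2.2. Lower bounds for the gap function.

A single construction shows that all three estimates are sharp. We start from a polyhedron with a chain of weakly efficient faces. One additional variable lifts every face but the last far away from the origin. The lifting is arranged so that a feasible point close to a face can still reach the solution set by a short step.

**PROPOSITION 2.7.** *Let $c_1,\dots,c_m\in\mathbb R^k$, and suppose that some $v\in\mathbb R^k$ satisfies $c_i^Tv=1$ for all $i$. Let $N\ge1$, $\rho>1$, and $\beta>0$. Suppose that $p_0,\dots,p_N\in K$ and $w_0,\dots,w_N\in\mathbb R^k$ satisfy*

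$$
\|w_l\|\le\beta,\qquad p_l^Tw_l=1,\qquad (p_{j+1}-\rho p_j)^Tw_l>0\quad(0\le j\le l,\ j<N) \tag{6}
$$

*for all $0\le l\le N$. Then there is a polyhedron $X\subset\mathbb R^k\times\mathbb R$, with $(0,1)$ as a recession direction, on which the criteria $(z,h)\mapsto c_i^Tz$ have*

$$
\gamma_0\le\beta,\qquad \gamma\ge R:=\max_{j<N}\frac{\rho^N-\rho^j}{\|p_N-p_j\|_*}.
$$

*Proof.* By (6), $p_j^Tw_N<\rho^{j-N}<1$ for $j<N$. So $p_j\ne p_N$, and $R$ is finite. Define

$$
f_j(z)=p_j^Tz+\rho^j,\qquad f=\min_{0\le j\le N}f_j,\qquad Y=\{z\mid f(z)\ge0\}.
$$

For $0\le j<N$, put

$$
\phi_j(z)=(p_{j+1}-\rho p_j)^Tz+\varepsilon\|z\|=f_{j+1}(z)-\rho f_j(z)+\varepsilon\|z\|.
$$

By (6), we can fix $\varepsilon>0$ so that $\phi_j(-w_l)\le0$ whenever $j\le l$. Fix $L>0$ with $\phi_j\le L\|\cdot\|$ for all $j$, and choose

$$
H>\max\Bigl\{1,\ L/\varepsilon,\ R\max_j\|p_j\|_*/\varepsilon\Bigr\}.
$$

Let $\Phi_l$ be the maximum of $0$ and the functions $H^{N-j}\phi_j$ with $j\le l$ and $j<N$. Put $\Phi=\Phi_N$. These functions are polyhedral and sublinear, and

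$$
\Phi_l(z-tw_l)\le\Phi_l(z)\qquad\forall z\in\mathbb R^k,\ t\ge0. \tag{7}
$$

We take

$$
X=\{(z,h)\mid z\in Y,\ h\ge\Phi(z)\}.
$$

We first compute the gap function. For $z,z'\in Y$ and every $j$,

$$
\min_ic_i^T(z-z')\le p_j^T(z-z')\le f_j(z).
$$

The point $z'=z-f(z)v$ lies in $Y$ and makes the left-hand side equal to $f(z)$. Hence

$$
g(z,h)=f(z),\qquad E_w=\{(z,h)\in X\mid f(z)=0\}. \tag{8}
$$

In particular, $E_w\neq\emptyset$, and the origin is a feasible point with gap $1$.

Next, let $(\bar z,\bar h)\in E_w$, and let $l$ be any index with $f_l(\bar z)=0$. If $l=N$, then $(p_j-p_N)^T\bar z\ge\rho^N-\rho^j$ for all $j$, so $\|\bar z\|\ge R$. If $l<N$, then

$$
\phi_l(\bar z)\ge\varepsilon\|\bar z\|\ge\varepsilon/\|p_l\|_*>0, \tag{9}
$$

so $\bar h\ge H\phi_l(\bar z)\ge R$. Thus $\operatorname{dist}(0\mid E_w)\ge R$, and $\gamma\ge R$.

For $l<j<N$, inequality (9) and the choice of $H$ also give

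$$
H^{N-j}\phi_j(\bar z)\le H^{N-l-1}L\|\bar z\|<H^{N-l}\phi_l(\bar z).
$$

Therefore $\Phi=\Phi_l$ near $\bar z$ whenever $f_l(\bar z)=0$, the case $l=N$ being trivial.

Finally, let $(z,h)\in X$ be close to $(\bar z,\bar h)$. Put $t=f(z)$, and choose $l$ with $f_l(z)=t$. Then $t$ is small and $f_l(\bar z)=0$. Since $f_l(z-tw_l)=0$, the segment from $z$ to $z-tw_l$ contains a point $z'$ with $f(z')=0$. This point is close to $\bar z$, so (7) yields

$$
\Phi(z')=\Phi_l(z')\le\Phi_l(z)\le h.
$$

Hence $(z',h)\in E_w$, and its distance from $(z,h)$ is at most $\beta t=\beta g(z,h)$. This proves that $\gamma_0\le\beta$. ∎

We can now prove our first main result.

**THEOREM 2.8.**

(a) *$\Gamma_2(\kappa)=\exp(\kappa)$ for every $\kappa>0$.*

(b) *For each $m\ge2$, there are positive constants $\alpha_m$ and $A_m$ such that*

$$
\alpha_m\kappa^{m/2}\le\log\Gamma_m(\kappa)\le A_m\kappa^{m/2}\qquad\forall\kappa\ge1.
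$$

(c) *$\sup_m\Gamma_m(\kappa)$ equals $1/(1-\kappa)$ for $0<\kappa<1$ and is infinite for $\kappa\ge1$.*

*The lower bounds in* (a) *and* (b) *already hold for problems in $m+1$ variables.*

*Proof.* The upper bounds follow from Theorem 2.6. For the lower bounds we apply Proposition 2.7.

(a) Let $k=2$, $c_1=(0,1+\kappa)$, and $c_2=(\kappa,1+\kappa)$. Then $D=\kappa$, and we may take $v=(0,(1+\kappa)^{-1})$. Put

$$
p_j=\Bigl(\frac{\kappa j}N,\,1+\kappa\Bigr),\qquad w_l=\Bigl(1,\,\frac{1-\kappa l/N}{1+\kappa}\Bigr),\qquad\rho=1+\frac\kappa{N+1},\qquad\beta=1.
$$

We have $p_j^Tw_l=1+\kappa(j-l)/N$. For $j\le l$ and $j<N$, it follows that

$$
(p_{j+1}-\rho p_j)^Tw_l=\frac\kappa N-(\rho-1)p_j^Tw_l\ge\frac\kappa N-\frac\kappa{N+1}>0.
$$

So (6) holds, and $\gamma_0D\le\kappa$. The index $j=N-1$ in the definition of $R$ gives $\gamma/\gamma_0\ge\rho^{N-1}N/(N+1)$. This tends to $\exp(\kappa)$ as $N\to\infty$.

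(b) Let $k=m$, let the $c_i$ be the coordinate vectors, and let $v=\mathbf 1$. Then $K$ is the canonical simplex and $D=2$. In this part, $|\cdot|$ is the standard Euclidean norm.

Fix an integer $M\ge2$ and put $N=M^m-1$. List the points of the grid

$$
\{1,\dots,M\}^{m-2}\times\{1,\dots,M^2\}
$$

as $a_j=(\xi_j,t_j)$, $0\le j\le N$, so that consecutive points are neighbors and $t_j$ is nondecreasing. For example, traverse a Hamiltonian path of the first factor alternately forward and backward. When $m=2$, the variable $\xi$ is absent.

We place the layers of the grid on parallel paraboloids inside $K$, using the lifting familiar from Voronoi diagrams [8]. Define

$$
p(\xi,t)=\Bigl(\frac{\xi}{mM},\ \frac{t+mM^2-|\xi|^2}{m(m+1)M^2},\ *\Bigr),
$$

where the last entry makes the sum of the entries equal to $1$. On the grid, the first $m-1$ entries lie in $(0,1/m]$. Hence $p_j:=p(a_j)\in K$.

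Fix $l$. Put $\zeta=\xi_l+\frac34(\xi_{l+1}-\xi_l)$ if $l<N$, and $\zeta=\xi_N$ if $l=N$. Define

$$
u(\xi,t)=2(t-t_l)+2|\xi_l-\zeta|^2-2|\xi-\zeta|^2 .
$$

This function equals $2(t+mM^2-|\xi|^2)+4\zeta^T\xi$ plus a constant of size $O_m(M^2)$. Therefore there is a vector $w_l$ such that

$$
p(a)^Tw_l=1+10u(a)\quad\text{on the grid},\qquad\|w_l\|\le\beta:=b_mM^2,
$$

where $b_m$ depends only on $m$. We claim that

$$
u(a_l)=0,\qquad u(a_{l+1})\ge1\ \ \text{if } l<N,\qquad u(a_j)\le-1\ \ \text{if } j<l. \tag{10}
$$

The first statement is clear. If $\zeta=\xi_l$, then $u(a_j)\le-2$ for $j<l$, and $u(a_{l+1})=2$ when $l<N$. Otherwise $t_{l+1}=t_l$. In that case $|\xi-\zeta|^2$ equals $9/16$ at $\xi_l$, equals $1/16$ at $\xi_{l+1}$, and is at least $17/16$ at every other integer point. Thus $u(a_{l+1})=1$. An earlier point of the same layer has $u\le\frac98-\frac{17}8=-1$, and a point of a lower layer has $u\le-2+\frac98-\frac18=-1$. This proves (10).

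We verify (6) with $\rho=10$. By (10), $p_l^Tw_l=1$, and $p_{l+1}^Tw_l\ge11$ if $l<N$. This covers $j=l$. For $j<l$, put $\eta=-u(a_j)\ge1$ and $x=|\xi_j-\zeta|$. Since $t_j\le t_l$, we have $2x^2\le\eta+9/8$. Since $t_{j+1}\ge t_j$ and $|\xi_{j+1}-\xi_j|\le1$,

$$
u(a_{j+1})\ge-\eta-4x-2\ge-\eta-2x^2-4\ge-2\eta-\tfrac{41}8\ge-8\eta .
$$

It follows that

$$
(p_{j+1}-10p_j)^Tw_l\ge(1-80\eta)-10(1-10\eta)=20\eta-9>0.
$$

Proposition 2.7 now gives a problem with

$$
\gamma_0\le b_mM^2,\qquad\gamma\ge\tfrac12(10^N-1)\ge10^{M^m-2}. \tag{11}
$$

The choice $M=\lfloor(\kappa/(2b_m))^{1/2}\rfloor$ proves the lower bound for all large $\kappa$. On the remaining bounded range, use $\Gamma_m(\kappa)\ge\Gamma_2(\kappa)=\exp(\kappa)$, which holds because a criterion may be repeated.

(c) Fix $S>1$ with $1-1/S<\kappa$. Put

$$
q=S^{1/N},\qquad\beta=\tfrac12(q-S^{-1}),\qquad b=\tfrac12(q+S^{-1}),
$$

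where $N$ is so large that $2\beta\le\kappa$. Let $m=2^{N+1}$ and $k=m+1$. Index the coordinate vectors $e_\omega$ of $\mathbb R^m$ by the sign vectors $\omega=(\omega_0,\dots,\omega_N)\in\{-1,1\}^{N+1}$. Set

$$
c_\omega=(e_\omega,\,b/\beta),\qquad v=(0,\,\beta/b),\qquad w_l=\beta\Bigl(\sum_\omega\omega_le_\omega,\,1\Bigr).
$$

Then $D=2$, $\|w_l\|=\beta$, and $c_\omega^Tw_l=b+\beta\omega_l$. So the map $p\mapsto(p^Tw_0,\dots,p^Tw_N)$ sends $K$ onto the cube $[q^{-N},q]^{N+1}$. We can therefore choose $p_j\in K$ with

$$
p_j^Tw_l=q^{\min\{j-l,\,1\}},\qquad 0\le j,l\le N.
$$

Condition (6) holds for every $\rho\in(1,q)$. The resulting problem has $\gamma_0D\le\kappa$, and the index $j=0$ in the definition of $R$ gives

$$
\frac\gamma{\gamma_0}\ge\frac{\rho^N-1}{q-S^{-1}}.
$$

Let $\rho\uparrow q$ and then $N\to\infty$. The right-hand side tends to $S$. If $\kappa<1$, then $S$ can be taken arbitrarily close to $1/(1-\kappa)$. If $\kappa\ge1$, it can be taken arbitrarily large. ∎

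*Note.* The polyhedra just constructed are unbounded, but part (b) remains true for polytopes. In the example leading to (11), put $U=2\beta\rho^N$, replace $Y$ by $Y'=\{z\in Y\mid z\le U\mathbf 1\}$, and add the constraint $h\le\max_{Y'}\Phi$. All entries of $p(M,\dots,M,M^2)$ are at least $m^{-2}$, and $\rho^N\le U$. Hence $\|z\|\le2m^2U$ on $Y'$.

Formula (8) and the lower bound on $\gamma$ are unchanged. In the last paragraph of the proof of Proposition 2.7, replace $z-tw_l$ by

$$
\tilde z=\frac{U}{U+2t\beta}\,(z-2tw_l).
$$

Then $\tilde z\le U\mathbf 1$, $f_l(\tilde z)\le0$, $\Phi_l(\tilde z)\le\Phi_l(z)$, and $\|\tilde z-z\|\le(4m^2+2)\beta t$. The same argument gives $\gamma_0\le(4m^2+2)\beta$, so the order $\kappa^{m/2}$ persists for large $\kappa$. Only this asymptotic form of (b) is asserted for polytopes.

### 2.3. The gap function and dist$(Cx\mid CE_w)$.

We now compare the two residuals by passing to the outcome problem

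$$
(\mathcal P')\qquad\min\ u\quad\text{s.t.}\quad u\in CX .
$$

Its solution set is $CE_w$. At the point $Cy$, its gap is $g(y)$ and the distance to its solution set is $r(y)$. So its global constant is $\sigma$. By Hoffman's lemma, every point of $CX$ near $Cz$, where $z\in X$, is the image of a point of $X$ near $z$. So its local constant is $\sigma_0$.

Theorem 2.6 therefore bounds $\sigma$ in terms of $\sigma_0$, but its exponent is not optimal here. The reason is that only the boundary of the simplex of weights can produce a large local constant.

**LEMMA 2.9.** *Suppose that $C$ is the identity matrix. If $z\in E_w$ and every vector of $K(z)$ has all its entries positive, then $\gamma(z)=1$.*

*Proof.* Let $y^\nu\to z$ with $y^\nu\in X\setminus E_w$. Let $z^\nu$ and $p^\nu$ be the point and vector that Proposition 2.2(a) provides for $y^\nu$. For every $x\in X$,

$$
(p^\nu)^T(y^\nu-x)\le g(y^\nu)\to0.
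$$

Thus all cluster points of $(p^\nu)$ lie in $K(z)$, and $p^\nu$ has positive entries for large $\nu$. For such $\nu$, Proposition 2.2(a) gives $y^\nu-z^\nu=g(y^\nu)\mathbf 1$. Together with $g\le r$, this shows that $\operatorname{dist}(y^\nu\mid E_w)=g(y^\nu)$. ∎

For $\kappa\ge1$, let $\Sigma_m(\kappa)$ be the supremum of $\sigma/\sigma_0$ over all problems with $m$ criteria and $\sigma_0\le\kappa$. Our second main result determines its growth.

**THEOREM 2.10.**

(a) *If $m\le2$, then $\sigma=\sigma_0$. Thus $g\le r\le\sigma_0g$ on $X$.*

(b) *For each $m\ge3$, there are positive constants $\alpha_m'$ and $A_m'$ with the following properties. Every problem with $m$ criteria satisfies*

$$
g(y)\le\operatorname{dist}(Cy\mid CE_w)\le\sigma_0\exp\bigl(A_m'\sigma_0^{(m-1)/2}\bigr)\,g(y)\qquad\forall y\in X,
$$

*and $\log\Sigma_m(\kappa)\ge\alpha_m'\kappa^{(m-1)/2}$ for all sufficiently large $\kappa$.*

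*Proof.* For the upper bounds we pass to $(\mathcal P')$. So we assume that $C$ is the identity, in which case $\gamma=\sigma$, $\gamma_0=\sigma_0\ge1$, and $K$ is the canonical simplex.

(a) Let $y\in X\setminus E_w$, and take $z_0$ and $p_0$ from Proposition 2.2(a). If all entries of $p_0$ are positive, then $y-z_0=g(y)\mathbf 1$, and $r(y)=g(y)$.

Otherwise $m=2$, and we may assume that $p_0=(0,1)$. Let $F\subset E_w$ be the face on which the second coordinate is minimal. It contains $z_0$, whose second coordinate is $y_2-g(y)$ and whose first coordinate is at most $y_1-g(y)$. If $y-g(y)\mathbf 1\in F$, then again $r(y)=g(y)$.

If not, $F$ has a right endpoint $\bar z$ with $\bar z_1<y_1-g(y)$. Every $x\in X$ with $x_1>\bar z_1$ has $x_2>\bar z_2$ and so lies outside $E_w$. Since $\|y-\bar z\|=y_1-\bar z_1$, the point $\bar z$ is nearest to $y$ in $E_w$. Lemma 2.3 gives

$$
r(y)\le\sigma_0\,p_0^T(y-\bar z)=\sigma_0g(y).
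$$

(b) Put $\theta=(m-1)/2\ge1$. Apply Proposition 2.4 with $\rho=2$, selecting $p_j\in K(z_j)$ with a zero entry whenever one exists. By (3) and $D=2$, we have $1\le2\sigma_0d_j\le4\sigma_0$. Hence

$$
\log(1+2\sigma_0d_j)\le(2\sigma_0d_j)^\theta\le(4\sigma_0)^\theta. \tag{12}
$$

For $1\le i\le m$, let $J_i$ consist of the indices $j\ge1$ for which the $i$th entry of $p_j$ is zero. These vectors lie in a facet of $K$, which is the convex hull of $m-1$ points. Passing to a subsequence can only increase the distances (1). We bound the first term by $2^\theta$ and apply Lemma 2.5 to the others, obtaining

$$
\sum_{j\in J_i}d_j^\theta\le2^\theta(1+B_{m-1}).
$$

If $j\ge1$ belongs to no $J_i$, then $\gamma(z_j)=1$ by Lemma 2.9. Now (3) gives $1+2\sigma_0d_j\ge2\sigma_0$, so $d_j\ge1/2$. By Lemma 2.5 applied to the whole sequence, there are at most $2^mB_m$ such indices. Combining these estimates with (2) and (12), we get

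$$
\log\frac\sigma{\sigma_0}\le\log2+\bigl(m(1+B_{m-1})+2^mB_m\bigr)(4\sigma_0)^\theta.
$$

This proves the upper bound.

For the lower bound, take the example leading to (11) with $m-1$ criteria. Its variables are $(z,h)\in\mathbb R^{m-1}\times\mathbb R$, and its criteria are the coordinates of $z$. Add the criterion $-h$. Since $h$ can be increased without bound from any feasible point, this changes neither $g$ nor $E_w$. The new criterion map $(z,h)\mapsto(z,-h)$ is an isometry, so $r=\operatorname{dist}(\cdot\mid E_w)$. By (11),

$$
\sigma_0\le b_{m-1}M^2,\qquad\sigma\ge10^{M^{m-1}-2}.
$$

Take $M=\lfloor(\kappa/b_{m-1})^{1/2}\rfloor$. ∎

*Note.* Let $\tau$ and $\tau_0$ be the global and local constants of the quotient $\operatorname{dist}(\cdot\mid E_w)/r$. In Proposition 2.7, the point $z-f(z)v$ shows that $r=g$. So the lower bounds of Theorem 2.8 also hold for $\tau/\tau_0$, subject to $\tau_0D\le\kappa$. Since $\tau\le\gamma$, Theorem 2.6 bounds $\tau$ in terms of $\gamma_0$. We have not proved a corresponding upper bound in terms of $\tau_0$.

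Our last example shows that the upper bounds depend on the linearity of the criteria. Convex piecewise linear problems still have global weak sharp minima [16], but their local constants give no control of the global ones. Let $0<\varepsilon<1/2$, and consider

$$
(\mathcal Q)\qquad\min\ \bigl(\varepsilon x,\ \max\{x-1,0\}\bigr)\quad\text{s.t.}\quad0\le x\le2 .
$$

All slopes of the criteria lie in $[0,1]$. Both criteria are minimized at $0$, so the gap function is

$$
g(y)=\min\bigl\{\varepsilon y,\ \max\{y-1,0\}\bigr\},
$$

and $E_w=[0,1]$. On a neighborhood of $E_w$ in $[0,2]$ we have $g=\operatorname{dist}(\cdot\mid E_w)$, so the local constant is $1$. However,

$$
\gamma\ge\frac{\operatorname{dist}(2\mid E_w)}{g(2)}=\frac1{2\varepsilon}\to\infty\qquad\text{as }\varepsilon\downarrow0 .
$$

For background on local and global error bounds in general, see [5].
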